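# EFFICIENT ESTIMATION OF LINEAR FUNCTIONALS AT EVERY BIVARIATE DISTRIBUTION WITH EQUAL MARGINALS: THE PENALIZED LEAST SQUARES APPROACH

Claude

*Autonomous unpublished manuscript*

Peng and Schick (2005) proved the efficiency of a least squares estimator with $m$ estimated basis functions. They required a correlation bound, a continuous marginal, the condition $m^5/n\to0$, and a conjectured form of the tangent space. We remove all four requirements by breaking ties at random and adding a roughness penalty of weight $\lambda$, where $\lambda\to0$ and $n\lambda^2\to\infty$. The resulting estimator is efficient at every distribution with equal marginals, for every square-integrable integrand and every $m\to\infty$, including data-driven and infinite $m$. We also prove the conjecture. For the original estimator, under a Poincaré inequality and with a continuous marginal, we show that $m\to\infty$ and $m\log m=O(n^{1/2})$ suffice, and that efficiency for all integrands requires $m=o(n^{1/2})$.

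*AMS 2020 subject classifications.* Primary 62G05, 62G20.

*Key words and phrases.* Efficient influence function, tangent space, pooled ranks, ridge regression, Poincaré inequality.

## 1. Introduction

We observe independent pairs $Z_j=(X_j,Y_j)$, $j=1,\dots,n$, each distributed as $(X,Y)$. All that is known about their distribution $Q$ on $\mathbb R^2$ is that $X$ and $Y$ have the same distribution function $F$. The target is
$$\theta=\int\psi\,dQ,$$
where $\psi$ is a given real measurable function that is square-integrable under $Q$.

For $a\in L_2(F)$, the function $Ba(x,y)=a(x)-a(y)$ has mean zero and can serve as a control variate. Let $g$ be the projection of $\psi$ onto the closure of the range of $B$ in $L_2(Q)$, and put $\psi_\#=\psi-\theta-g$. We seek estimators with the expansion
$$\hat\theta=\theta+\frac1n\sum_{j=1}^n\psi_\#(Z_j)+o_p(n^{-1/2}).\tag{1.1}$$

The corresponding problem with known marginals was treated by Bickel, Ritov and Wellner (1991) and Peng and Schick (2002). For equal marginals, Peng and Schick (2004) gave a minimum chi-square construction. Peng and Schick (2005) regressed $\psi$ on differences of $m$ cosines evaluated at the pooled ranks. They assumed that the correlation of $a(X)$ and $a(Y)$ stays away from $\pm1$, which implies the following Poincaré inequality.

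**Assumption P.** *There is a $\kappa>0$ such that $\int(Ba)^2\,dQ\ge\kappa\operatorname{Var}a(X)$ for all $a\in L_2(F)$.*

Their main theorem gives (1.1) if, in addition, $F$ is continuous, $m\to\infty$ and $m^5/n\to0$. To deduce efficiency they needed a formula for the tangent space. They conjectured this formula and proved it under a further contraction condition on $L_\infty$. More recently, Wang and Peng (2023) obtained (1.1) with empirical likelihood weights, under Assumption P, continuity of $F$ and $m^6/n\to0$. We know of no published improvement of these conditions for the rank-based series estimators.

We modify the least squares estimator in two ways. First, we draw uniform variables $\xi_1,\dots,\xi_n$, independent of each other and of the data, and order the $2n$ points $(X_j,\xi_j)$, $(Y_j,\xi_j)$ lexicographically. Let $R_j$ and $R_j'$ be the fractions of these points not exceeding $(X_j,\xi_j)$ and $(Y_j,\xi_j)$, respectively. If $F$ is continuous, the $\xi_j$ almost surely play no role.

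Second, we add a penalty. Let $\mathcal V_\infty$ be the Hilbert space of absolutely continuous $b$ on $[0,1]$ with $\int_0^1b=0$ and $|b|_1^2=\int_0^1(b')^2<\infty$. Let $\mathcal V_m$ be the span of $u_k(t)=\sqrt2\cos(\pi kt)$, $1\le k\le m$. Choose $\hat b_m\in\mathcal V_m$ to minimize
$$\frac1n\sum_{j=1}^n\big(\psi(Z_j)-b(R_j)+b(R_j')\big)^2+\lambda|b|_1^2,$$
and set
$$\hat\theta_{m,\lambda}=\frac1n\sum_{j=1}^n\big(\psi(Z_j)-\hat b_m(R_j)+\hat b_m(R_j')\big).\tag{1.2}$$
For finite $m$ this is a ridge regression with penalty $\lambda\pi^2\sum_k k^2\gamma_k^2$ on the coefficients $\gamma_k$. For $m=\infty$ and $\lambda>0$ the fit is a linear spline. For finite $m$, $\lambda=0$ and continuous $F$, (1.2) is the estimator of Peng and Schick (2005).

Our results are as follows.

1. If $\lambda\to0$ and $n\lambda^2\to\infty$, then $\hat\theta_{m,\lambda}$ satisfies (1.1) at every $Q$ with equal marginals and for every $\psi\in L_2(Q)$. The number $m$ need only tend to infinity in probability. It may be infinite, and it may depend on the data in any way. This follows from a finite-sample inequality with an absolute constant.

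2. The expansion (1.1) characterizes efficiency at every such $Q$, with tangents defined by Hellinger differentiability. Under Assumption P, the tangent space conjecture holds in the stricter sense in which it was posed.

3. Under Assumption P and for continuous $F$, the unpenalized estimator satisfies (1.1) whenever $m\to\infty$ and $m\log m=O(n^{1/2})$. It cannot do so for all $\psi$ unless $m=o(n^{1/2})$. Thus the exponent $1/5$ improves to $1/2$, and no further. Without Assumption P, this estimator can fail already for $m$ of order $\log^4n$.

Regularizing infinitely many moment restrictions is an established idea; see Carrasco and Florens (2000), Oates, Girolami and Chopin (2017), Hirshberg and Wager (2021) and Bennett and Kallus (2023). What is new here is that the equal marginals model needs no condition on $Q$, for either the upper or the lower bound. Portier and Segers (2019) allowed $o(n^{1/2})$ known control variates under a leverage condition. In our third result the control variates are estimated from the same sample, and this is the main difficulty. We handle it by combining the leave-out method of Schick (1987), also used by Peng and Schick (2005), with the Rademacher–Menshov argument for orthogonal series.

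Section 2 collects facts about ranks, and Section 3 determines the tangent space. Sections 4 and 5 treat the penalized and the unpenalized estimator. Section 6 proves a lemma needed in Section 5.

## 2. Preliminaries on ranks

We write $Qf=\int f\,dQ$, $P_nf=n^{-1}\sum_jf(Z_j)$ and $\nu_n=n^{1/2}(P_n-Q)$. The $L_2(Q)$ norm is $\|\cdot\|$, and the spectral norm of a matrix is $\|\cdot\|_o$. The constant $C$ may change from line to line. It is absolute in this section and in Section 4.

The study of (1.2) reduces to the case of uniform marginals. Put
$$T(x,s)=F(x-)+s\big(F(x)-F(x-)\big),\qquad U_j=T(X_j,\xi_j),\qquad V_j=T(Y_j,\xi_j).$$
Then $U_j$ and $V_j$ are uniform, and $X_j=F^{-1}(U_j)$, $Y_j=F^{-1}(V_j)$ almost surely; see Rüschendorf (2009). The map $T$ is nondecreasing in the lexicographic order and almost surely creates no new ties. Hence $R_j=\hat F(U_j)$ and $R_j'=\hat F(V_j)$, where $\hat F$ is the pooled empirical distribution function of the $U_j$ and $V_j$.

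The projection $g$ is unchanged by passing to $(U_j,V_j)$. Indeed, each $a(X_1)-a(Y_1)$ has the form $b(U_1)-b(V_1)$. Conversely,
$$E\big(b(U_1)-b(V_1)\mid Z_1\big)=a(X_1)-a(Y_1),\qquad a(x)=\int_0^1b(T(x,s))\,ds,$$
so $(\psi-g)(Z_1)$ is orthogonal to every $b(U_1)-b(V_1)$. In the rest of this section, and in the proofs of Sections 4–6, we therefore take $F$ uniform on $[0,1]$.

Write $\hat Bb=B(b\circ\hat F)$. Let $D_n$ be the larger of the Kolmogorov distances from $F$ to the two marginal empirical distribution functions. Then $\sup_t|\hat F(t)-t|\le D_n$, and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$P(n^{1/2}D_n\ge x)\le4e^{-2x^2},\qquad x\ge0.\tag{2.1}$$
We also use the following bound for independent, identically distributed, centered elements of a Hilbert space, obtained by expanding the fourth power:
$$E\Big|\sum_{j=1}^n\zeta_j\Big|^4\le3n^2(E|\zeta_1|^2)^2+nE|\zeta_1|^4.\tag{2.2}$$

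**Lemma 2.1.** *Let $Q$ have uniform marginals. There is a random variable $\Omega_n$ with $E\Omega_n\le Cn^{-3/4}$ such that, for all $b\in\mathcal V_\infty$,*
$$|P_n\hat Bb|\le2D_n|b|_1,\qquad |P_n(\hat B-B)b|\le\Omega_n|b|_1,\qquad P_n\big((\hat B-B)b\big)^2\le16D_n^2|b|_1^2.$$

**Proof.** Let $W$ be the empirical measure of the $X_j$ minus that of the $Y_j$. By Fubini's theorem,
$$P_n\hat Bb=-\int_0^1b'(t)\,W\{x:\hat F(x)\le t\}\,dt,\qquad P_nBb=-\int_0^1b'(t)\,W[0,t]\,dt.$$
The set $\{\hat F\le t\}$ is an initial interval, which gives the first bound.

This set differs from $[0,t]$ by an interval inside $[t-D_n,t+D_n]$. Let $\omega(t,s)$ be the supremum of $|W(I)|$ over intervals $I\subset[t-s,t+s]$. The second bound then holds with $\Omega_n^2=\int_0^1\omega(t,D_n)^2dt$.

For a uniform empirical measure $F_n$, the process $(F_n(a,a+x]-x)/(1-x)$ is a martingale in $x\in[0,1-a)$. Doob's inequality therefore gives $E\omega(t,s)^2\le Cs/n$ for $s\le1/4$. For larger $s$ the same bound follows from $\omega\le4D_n$. Splitting according to $i-1\le n^{1/2}D_n<i$ and using (2.1), we get
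$$E\Omega_n\le\sum_{i\ge1}P(n^{1/2}D_n\ge i-1)^{1/2}(Cin^{-3/2})^{1/2}\le Cn^{-3/4}.$$

Finally,
$$\big(b(\hat F(x))-b(x)\big)^2\le D_n\int_0^1b'(t)^2\mathbf 1\{|t-x|\le D_n\}\,dt,$$
and $\hat F$ gives mass at most $4D_n$ to an interval of length $2D_n$. Thus
$$P_n\big((\hat B-B)b\big)^2\le4\int(b\circ\hat F-b)^2\,d\hat F\le16D_n^2|b|_1^2.\qquad\square$$

## 3. The tangent space and efficiency

In this section $F$ is arbitrary. Define
$$H=\{h\in L_2(Q):Qh=0\text{ and }Q(hBa)=0\text{ for all }a\in L_2(F)\}.$$
A *path with score $h$* is a family $Q_t$, $t\downarrow0$, of distributions with equal marginals such that
$$\int\big(dQ_t^{1/2}-dQ^{1/2}-\tfrac12th\,dQ^{1/2}\big)^2=o(t^2).$$
Along a path, $(Q_tf-Qf)/t\to Q(fh)$ for bounded $f$. Taking $f=1$ and $f=Ba$ with bounded $a$ shows that every score lies in $H$. The converse is harder, because truncating an element of $H$ destroys the equality of the marginals.

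**Theorem 3.1.** *Let $Q$ have equal marginals and let $\psi\in L_2(Q)$.*

*(a) Every $h\in H$ is the score of a path along which $Q_t\psi^2$ is bounded and*
$$Q_t\psi=\theta+tQ(\psi h)+o(t).$$

*(b) Under Assumption P, the bounded elements of $H$ are dense in $H$. Hence, for every $h\in H$, there are $h_n\to h$ in $L_2(Q)$ such that $(1+n^{-1/2}h_n)\,dQ$ is a distribution with equal marginals.*

Part (b) proves the conjectured identity (3.2) of Peng and Schick (2005).

**Proof.** (a) We may assume that $c=Q|h|>0$. View $z=(x,y)$ as a step from $x$ to $y$ if $h(z)\ge0$, and from $y$ to $x$ otherwise. The equations $Q(hBa)=0$ say that the start and the end of a step have the same law under $|h|\,dQ/c$.

Consequently there is a stationary sequence of steps $\zeta_i$, $i\in\mathbb Z$, each with law $|h|\,dQ/c$, in which $\zeta_i$ leads from a point $x_i$ to the start $x_{i+1}$ of the next step. It is the Markov chain that draws each step from the conditional law of a step given its starting point.

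Let
$$A_t=\{x:|\psi(x,0)|+|\psi(0,x)|\le1/t\}.$$
Divide $\mathbb Z$ into possibly infinite blocks by cutting between $i-1$ and $i$ whenever $x_i\in A_t$. Set $\chi_i=0$ if the block containing $i$ has an index $l$ with $|h(\zeta_l)|>1/t$, and set $\chi_i=1$ otherwise. Define
$$h_t(z)=h(z)E(\chi_0\mid\zeta_0=z).$$
Then $|h_t|\le\min(|h|,1/t)$, and $h_t=h$ on $(A_t\times A_t)\cap\{|h|\le1/t\}$. Since $A_t\uparrow\mathbb R$, we have $h_t\to h$ in $L_2(Q)$.

For bounded $a$, stationarity gives
$$Q(h_tBa)=cE\big[\chi_0(a(x_0)-a(x_1))\big]=cE\big[(\chi_0-\chi_{-1})a(x_0)\big]=\int a\,d(\sigma_+-\sigma_-),\tag{3.1}$$
where $\sigma_\pm(A)=cP(\chi_0-\chi_{-1}=\pm1,\ x_0\in A)$. Both measures are concentrated on $A_t$, since $\chi$ is constant on blocks. Taking $a=1$ shows that they have the same mass $s_t$.

Between two successive drops of $\chi$ from 1 to 0 there is an index with $|h(\zeta_l)|>1/t$. So among $1,\dots,N$ the number of drops exceeds the number of such indices by at most one. Taking expectations, dividing by $N$ and letting $N\to\infty$, we obtain
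$$s_t\le Q\big(|h|\mathbf 1\{|h|>1/t\}\big)\le t\,Q\big(h^2\mathbf 1\{|h|>1/t\}\big)=o(t).$$

Let $\delta_0$ be the point mass at zero. By (3.1), the nonnegative measure
$$(1+th_t)Q+t(\sigma_-\otimes\delta_0+\delta_0\otimes\sigma_+)$$
has equal marginals. Its mass is $1+tQh_t+2ts_t=1+o(t)$. Normalizing it gives a distribution
$$Q_t=(1+t\tilde h_t)Q+\Gamma_t.$$
Here $\tilde h_t\to h$ in $L_2(Q)$, $0\le1+t\tilde h_t\le2+o(1)$, and $\Gamma_t$ is a nonnegative measure of mass $o(t^2)$ carried by $\{|\psi|\le1/t\}$. The assertions about $Q_t\psi$ and $Q_t\psi^2$ follow.

The measure $\Gamma_t$ changes the root density by $o(t)$ in $L_2$, and
$$\frac{(1+t\tilde h_t)^{1/2}-1}{t}=\frac{\tilde h_t}{1+(1+t\tilde h_t)^{1/2}}\to\frac h2\quad\text{in }L_2(Q).$$
Thus the score is $h$.

(b) We combine $L_1$ duality, as in Douglas (1964), with the level set argument familiar from Cheeger inequalities (Lawler and Sokal, 1988). Assumption P applied to indicators gives
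$$Q|B\mathbf 1_A|\ge\frac\kappa2\iint|\mathbf 1_A(x)-\mathbf 1_A(y)|\,dF(x)\,dF(y).$$
Take $A=\{a>s\}$, integrate over $s$ and use Jensen's inequality. This yields
$$Q|Ba|\ge\frac\kappa2\int|a|\,dF\qquad\text{whenever }\int a\,dF=0.\tag{3.2}$$

Let $f\in H$ be orthogonal to all bounded elements of $H$. These elements form the annihilator in $L_\infty(Q)$ of the functions $c+Ba$. By the Hahn–Banach theorem, $c_k+Ba_k\to f$ in $L_1(Q)$ for some constants $c_k$ and centered $a_k\in L_2(F)$. Integration shows that $c_k\to0$. By (3.2), $a_k$ converges in $L_1(F)$ to some $a$, and $f=Ba$.

Let $a^M=\max(-M,\min(a,M))$. Since $|Ba^M|\le|f|$, Assumption P gives $\operatorname{Var}a^M(X)\le\|f\|^2/\kappa$. By Fatou's lemma, $a\in L_2(F)$. Hence $\|f\|^2=Q(fBa)=0$, which proves density. For the last assertion, choose $h_n\in H$ converging to $h$ slowly enough that $|h_n|\le n^{1/2}$. $\square$

The projection of $\psi$ onto $H$ is $\psi_\#$, which is therefore the canonical gradient. By the convolution theorem (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23), every estimator that is regular along the above paths has a limit law with $N(0,\|\psi_\#\|^2)$ as a convolution factor. An estimator is regular with exactly this normal limit if and only if it satisfies (1.1). We call such an estimator *efficient*.

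## 4. Asymptotic behavior of the penalized estimator

The approximation error is measured by
$$\rho(k,\lambda)^2=\min_{b\in\mathcal V_k}\Big\{E\big(g(Z_1)-b(U_1)+b(V_1)\big)^2+\lambda|b|_1^2\Big\}.$$
Cosine polynomials are dense in $L_2[0,1]$, and $g$ lies in the closure of the range of $B$. Hence $\rho(k,\lambda)\to0$ as $k\to\infty$ and $\lambda\to0$, whatever $Q$ and $\psi$ are.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $Q$ with equal marginals, every $\psi\in L_2(Q)$, all $n\ge1$, $1\le k\le\infty$ and $\lambda\ge n^{-1/2}$,*
$$E\sup_{k\le m\le\infty}n^{1/2}\big|\hat\theta_{m,\lambda}-\theta-P_n\psi_\#\big|\le C\Big(\rho(k,\lambda)+\frac{\|\psi\|}{\lambda n^{1/2}}\Big).$$

**Corollary 4.1.** *Let $Q$ have equal marginals and let $\psi\in L_2(Q)$. Let $\lambda=\lambda_n>0$ be nonrandom, with $\lambda\to0$ and $n\lambda^2\to\infty$. Let $\hat m$ be any random element of $\{1,2,\dots,\infty\}$ that tends to infinity in probability. Then $\hat\theta_{\hat m,\lambda}$ satisfies (1.1) and is efficient. The sample variance of the summands in (1.2) is consistent for its asymptotic variance $\|\psi_\#\|^2$.*

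For example, the single choice $m=\infty$, $\lambda=n^{-1/3}$ is efficient throughout the model. Since $\mathbb R^d$ is Borel isomorphic to $\mathbb R$, these results and Theorem 3.1 also cover vector-valued $X$ and $Y$ after a relabeling of the sample space.

**Proof of Theorem 4.1.** Write $\rho=\rho(k,\lambda)$ and note that $\rho\le\|g\|\le\|\psi\|$. All suprema below are over $k\le m\le\infty$. Define two Hilbert norms on $\mathcal V_\infty$ by
$$N(b)^2=\|Bb\|^2+\lambda|b|_1^2,\qquad \hat N(b)^2=P_n(\hat Bb)^2+\lambda|b|_1^2.$$

Let $b_m$ minimize $J(b)=\|g-Bb\|^2+\lambda|b|_1^2$ over $\mathcal V_m$, and put $f_m=\psi-Bb_m$. As $\psi-g$ is orthogonal to the range of $B$, the normal equations read
$$Q(f_mBb)=\lambda\langle b_m,b\rangle_1,\qquad b\in\mathcal V_m.\tag{4.1}$$
Taking $b=b_m$ gives $N(b_m)\le\|\psi\|$. Also $\lambda|b_m|_1^2\le J(b_m)\le\rho^2$ for $m\ge k$.

Since $J(b)=J(b_\infty)+N(b-b_\infty)^2$, the $b_m$ are the $N$-orthogonal projections of $b_\infty$ onto nested subspaces. With $s_m=N(b_m-b_\infty)^2$ we therefore have
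$$N(b_m-b_{m'})^2=|s_m-s_{m'}|,\qquad 0\le s_m\le\rho^2,\qquad m,m'\ge k.\tag{4.2}$$

*Step 1: bounds uniform in $m$.* Since $|Bb(z)|\le|b|_1$, we can write $Bb(z)=\langle K(z),b\rangle_1$ with $|K(z)|_1\le1$. Consider
$$M(b)=\big(\nu_n(Bb),\ \nu_n(K\,Bb)\big)\in\mathbb R\oplus\mathcal V_\infty.$$
We have $Q(Bb)^4\le N(b)^4/\lambda$ and $n\lambda\ge1$. So (2.2) gives $E|M(b)|^4\le CN(b)^4$.

For $l\ge0$, partition $[0,\rho^2]$ dyadically into $2^l$ cells. Pick one index from each cell that contains some $s_m$, taking $k$ at level zero. By (4.2), each $b_m-b_k$ is an $N$-convergent sum of increments between the picked indices at successive levels. At level $l$ there are at most $2^l$ such increments, each of $N$-norm at most $2^{(1-l)/2}\rho$. Hence
$$\big(E\sup|M(b_m-b_k)|^4\big)^{1/4}\le C\rho\sum_{l\ge1}2^{l/4}2^{-l/2}\le C\rho.$$
Adding the terms for $m=k$ gives
$$E\sup|\nu_n(g-Bb_m)|^2\le C\rho^2,\qquad E\sup|\nu_n(f_mK)|_1^2\le C\|\psi\|^2.\tag{4.3}$$

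Let $A_n=1+\lambda^{-1}\|(P_n-Q)(K\otimes K)\|_{HS}$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Then $EA_n\le1+\lambda^{-1}n^{-1/2}\le2$, and
$$P_n(Bb)^2\le A_nN(b)^2,\qquad b\in\mathcal V_\infty.\tag{4.4}$$
In particular, $E\sup P_nf_m^2\le C\|\psi\|^2$.

*Step 2: the estimation error.* Put $d_m=\hat b_m-b_m$. The empirical normal equations and (4.1), both evaluated at $d_m$, give
$$\hat N(d_m)^2=(P_n-Q)(f_mBd_m)+P_n\big(f_m(\hat B-B)d_m\big)-P_n\big((\hat B-B)b_m\cdot\hat Bd_m\big).$$
By Lemma 2.1, the right side is at most
$$|d_m|_1\Big(n^{-1/2}|\nu_n(f_mK)|_1+4D_n(P_nf_m^2)^{1/2}\Big)+4D_n|b_m|_1\hat N(d_m).$$
Since $\lambda^{1/2}|d_m|_1\le\hat N(d_m)$, it follows that
$$\lambda|d_m|_1\le\lambda^{1/2}\hat N(d_m)\le n^{-1/2}|\nu_n(f_mK)|_1+4D_n(P_nf_m^2)^{1/2}+4D_n\rho.\tag{4.5}$$
By (2.1), $ED_n^4\le Cn^{-2}$. Step 1 and the Cauchy–Schwarz inequality now yield
$$E\big(D_n\sup|d_m|_1\big)\le\frac{C\|\psi\|}{n\lambda}.\tag{4.6}$$

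*Step 3: conclusion.* As $Q(g-Bb_m)=0$, we have
$$n^{1/2}\big(\hat\theta_{m,\lambda}-\theta-P_n\psi_\#\big)=\nu_n(g-Bb_m)-n^{1/2}P_n(\hat B-B)b_m-n^{1/2}P_n\hat Bd_m.$$
We bound the expected supremum of the absolute value of each term. For the first, (4.3) gives $C\rho$. For the second, Lemma 2.1 gives $Cn^{-1/4}\lambda^{-1/2}\rho\le C\rho$. For the third, Lemma 2.1 and (4.6) give $C\|\psi\|/(\lambda n^{1/2})$. $\square$

**Proof of Corollary 4.1.** Choose nonrandom $k=k_n\to\infty$ with $P(\hat m\ge k)\to1$. Theorem 4.1 then gives (1.1), and Section 3 gives efficiency. For the variance, write
$$g-\hat B\hat b_m=(g-Bb_k)-B(b_m-b_k)-(\hat B-B)b_m-\hat Bd_m.$$
Uniformly in $m\ge k$, the first three terms have $L_2(P_n)$ norm $O_p(\rho)$, by Markov's inequality, (4.4) and Lemma 2.1, respectively. The last has norm $O_p((n\lambda)^{-1/2})$ by (4.5). So the summands in (1.2) differ from $\theta+\psi_\#(Z_j)$ by $o_p(1)$ in empirical mean square. $\square$

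## 5. Asymptotic behavior of the unpenalized estimator

We now take $\lambda=0$ and let $m=m_n$ be finite and nonrandom. Under Assumption P the range of $B$ is closed, so $g=Ba_*$ for a unique centered $a_*\in L_2(F)$. For continuous $F$, write
$$a_*=\sum_{i\ge1}c_i\,u_i\circ F,\qquad \varepsilon_k^2=\sum_{i>k}c_i^2.$$

**Theorem 5.1.** *Let $Q$ have equal continuous marginals and satisfy Assumption P. Let $\psi\in L_2(Q)$.*

*(a) The estimator $\hat\theta_{m,0}$ satisfies (1.1), and is efficient, if*
$$m\to\infty,\qquad m=o(n^{1/2}),\qquad \varepsilon_{\lceil\sqrt m\rceil}\,m\log m=o(n^{1/2}).\tag{5.1}$$
*In particular, this holds for every $\psi\in L_2(Q)$ if $m\to\infty$ and $m\log m=O(n^{1/2})$.*

*(b) If $m/n^{1/2}$ does not tend to zero, there is at most one constant $c$ such that $\hat\theta_{m,0}$ satisfies (1.1) for the integrand $\psi+c$.*

The last condition in (5.1) follows from the others if $\varepsilon_k=O(1/\log k)$. This is a very weak smoothness requirement; bounded variation of $a_*$ already gives $\varepsilon_k=O(k^{-1/2})$. In that case, given $m\to\infty$, the estimator is efficient for all the integrands $\psi+c$ *if and only if* $m^2/n\to0$. We do not know whether the logarithm is needed in general.

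Let $u=(u_1,\dots,u_m)^\top$ and $\hat\varphi_j=u(R_j)-u(R_j')$. The next lemma controls the effect of estimating the basis. It is proved in Section 6.

**Lemma 5.1.** *Under the assumptions of Theorem 5.1(a), there are a random vector $\tilde\gamma$ and random variables $r_j,e_j$ such that, with probability tending to one,*
$$g(Z_j)=\tilde\gamma^\top\hat\varphi_j+r_j+e_j,\qquad j=1,\dots,n.$$
*They satisfy $\sum_je_j^2=o_p(1)$, $\sum_jr_j=o_p(n^{1/2})$ and*
$$\Big|\sum_j\hat\varphi_j\Big|+\Big|\sum_j\hat\varphi_j\big(\theta+\psi_\#(Z_j)+r_j\big)\Big|=O_p\big((nm)^{1/2}\big).$$

**Proof of Theorem 5.1.** Let $\Phi$ have rows $\hat\varphi_j^\top$, and let $\Phi_0$ have rows $Bu(Z_j)^\top$. The eigenvalues of $S=Q(Bu\,Bu^\top)$ lie in $[\kappa,4]$. From $|Bu|^2\le8m$ and Lemma 2.1 we get
$$E\|n^{-1}\Phi_0^\top\Phi_0-S\|_o\le8mn^{-1/2},\qquad \|\Phi-\Phi_0\|_o\le4\pi mn^{1/2}D_n.\tag{5.2}$$
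Let $\Pi$ be the projection onto the column space of $\Phi$, let $\mathbf 1$ be the vector of ones, and put $w=\mathbf 1-\Pi\mathbf 1$. Then
$$n\hat\theta_{m,0}=\sum_jw_j\psi(Z_j),\qquad w^\top\Phi=0,\qquad |w|\le n^{1/2}.$$

(a) By (5.2), the smallest eigenvalue of $\Phi^\top\Phi/n$ is at least $\kappa-o_p(1)$. So, with probability tending to one, $w=\mathbf 1-\Phi\beta$ with $\beta=(\Phi^\top\Phi)^{-1}\Phi^\top\mathbf 1$. Lemma 5.1 gives $|\beta|=O_p((m/n)^{1/2})$ and
$$n\big(\hat\theta_{m,0}-\theta-P_n\psi_\#\big)=\sum_jr_j+\sum_jw_je_j-\beta^\top\sum_j\hat\varphi_j\big(\theta+\psi_\#(Z_j)+r_j\big).$$
The right side is $o_p(n^{1/2})+O_p(m)=o_p(n^{1/2})$.

(b) Adding $c$ to $\psi$ leaves $\psi_\#$ unchanged and changes the estimation error by $-c|\Pi\mathbf 1|^2/n$. It therefore suffices to show that $|\Pi\mathbf 1|^2$ is not $o_p(n^{1/2})$. This quantity is nondecreasing in $m$. After passing to a subsequence, we may thus take $m=\lfloor\alpha n^{1/2}\rfloor$ with $\alpha\in(0,1)$ as small as we please.

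We have $E|\Phi_0^\top\mathbf 1|^2\ge\kappa nm$, and (2.2) gives $E|\Phi_0^\top\mathbf 1|^4\le256n^2m^2$. By the Paley–Zygmund inequality,
$$P\big(|\Phi_0^\top\mathbf 1|^2\ge\kappa nm/2\big)\ge p:=\kappa^2/1024.$$
By Lemma 2.1,
$$E|(\Phi-\Phi_0)^\top\mathbf 1|\le\pi mnE\Omega_n\le C\alpha^{1/2}(nm)^{1/2}.$$
For small $\alpha$, therefore, $|\Phi^\top\mathbf 1|^2\ge\kappa nm/8$ with probability at least $p/2$. Also $E\|\Phi\|_o^2\le Cn$ by (5.2). Hence, with probability at least $p/4$,
$$|\Pi\mathbf 1|^2\ge|\Phi^\top\mathbf 1|^2/\|\Phi\|_o^2\ge c_0m,$$
where $c_0>0$ depends only on $\kappa$. $\square$

**Example 5.1.** Assumption P cannot simply be omitted from Theorem 5.1(a). Let $X$ be uniform on $(0,1)$, and put $I_k=[2^{-k},2^{1-k})$ and $\alpha_k=2^{-2^k}$ for $k\ge1$. If $X\in I_k$, obtain $Y$ by rotating $X$ forward by $\alpha_k$ within $I_k$. Then $Y$ is uniform as well.

Let $k_n$ be the first $k$ with $\alpha_k\le n^{-3}$, and put $p_n=2^{1-k_n}\ge1/(3\log_2n)$. With probability tending to one, the number $J$ of the $X_j$ in $(0,p_n)$ is at least $np_n/2$, none of these wraps around under the rotation, and all the $X_j$ are more than $n^{-3}$ apart. On this event the $J$ pairs have ranks $((2i-1)/(2n),\,i/n)$, $i\le J$, and all other ranks exceed $p_n/2$.

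Let $l=\lceil\log^4n\rceil$ and $b(t)=\cos^{2l}(\pi t/2)$. Up to an additive constant, $b\in\mathcal V_l$. It decreases from $b(0)=1$, and $b(p_n/2)\le\exp(-l\pi^2p_n^2/16)=o(1/n)$. Bernstein's inequality gives $|b'|\le\pi l$ and $|b''|\le\pi^2l^2$. So the value of $\hat Bb$ at the $i$th of the $J$ pairs lies in $[0,\pi l/(2n)]$ and equals
$$\tfrac12\big(b((i-1)/n)-b(i/n)\big)+O(l^2/n^2).$$
Thus $\sum_j\hat Bb(Z_j)=1/2+o(1)$ and $\sum_j(\hat Bb(Z_j))^2\le Cl/n$. It follows that $|\Pi\mathbf 1|^2/n\ge c_0/l$ for an absolute $c_0>0$ and all $m\ge l$. For any $\psi$, at least one of the estimates for $\psi$ and $\psi+1$ then has an error of at least $c_0/(2l)$. The penalized estimator of Corollary 4.1 is efficient for both. $\square$

## 6. Proof of Lemma 5.1

In this section $n$ is large, and constants may depend on $\kappa$ and $\|\psi\|$. Put
$$k=\lceil\sqrt m\rceil,\qquad\eta=\varepsilon_k+m^{-1/2},\qquad\iota=m/n,\qquad\tau=(mn^{1/2})^{-1/2}.$$
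By (5.1), we have $\eta\to0$, $\eta m\log m=o(n^{1/2})$, $m\tau\to0$ and $n^{1/2}\tau\to\infty$.

*Step 1: projections for a perturbed basis.* Extend the cosines to $\mathbb R$ by their formula. Let $\mathcal G$ consist of the measurable $G:[0,1]\to\mathbb R$ with $\sup_x|G(x)-x|\le\tau$, and put $\varphi_G=B(u\circ G)$. For $G,G'\in\mathcal G$,
$$|\varphi_G|^2\le8m,\qquad|\varphi_G-\varphi_{G'}|\le Cm^{3/2}\|G-G'\|_\infty.\tag{6.1}$$
For $b=\gamma^\top u$, let $b^\dagger(x)=|b'(x)|+\int_{-\tau}^\tau|b''(x+s)|\,ds$. Then
$$|b\circ G-b\circ G'|\le\|G-G'\|_\infty\,b^\dagger,\qquad\int_0^1(b^\dagger)^2\le C|b|_1^2\le Cm^2|\gamma|^2.\tag{6.2}$$
The first bound is the mean value theorem. The second uses Minkowski's inequality, periodicity, $\int_0^1(b'')^2\le\pi^2m^2|b|_1^2$ and $m\tau\le1$.

Comparing $G$ with the identity in (6.2) shows that the eigenvalues of $S_G=Q(\varphi_G\varphi_G^\top)$ lie in $[\kappa/2,5]$ for all $G\in\mathcal G$. Define
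$$\gamma_G=S_G^{-1}Q(\varphi_Gg),\qquad r_G=g-\gamma_G^\top\varphi_G.$$
The functions $r_G$, $\varphi_G$, $r_G\varphi_G$ and $\psi_\#\varphi_G$ all have mean zero under $Q$.

Let $\gamma^\circ=(c_1,\dots,c_k,0,\dots,0)^\top$. By (6.2),
$$\|r_G\|\le\|g-\gamma^{\circ\top}\varphi_G\|\le2\varepsilon_k+C\tau k\le C\eta.$$
The eigenvalue bound then gives $|\gamma_G-\gamma^\circ|\le C\eta$. Thus
$$\|r_G\|\le C\eta,\qquad|\gamma_G^\top u|_1\le Cm\eta+Ck\le Cm\eta.\tag{6.3}$$

*Step 2: stability.* Let $G,G'\in\mathcal G$ with $\|G-G'\|_\infty\le1/n$, and put $\Delta=\varphi_{G'}-\varphi_G$. By (6.2) and (6.3),
$$\sup_{|v|=1}\|v^\top\Delta\|\le C\iota,\qquad\|\gamma_G^\top\Delta\|\le C\iota\eta,\qquad\|S_{G'}^{-1}-S_G^{-1}\|_o\le C\iota.$$
The normal equations give
$$S_{G'}(\gamma_{G'}-\gamma_G)=Q\big(\Delta r_G-\varphi_G\Delta^\top\gamma_G\big)-Q(\Delta\Delta^\top\gamma_G).$$
Define the linear map $\Lambda_G(\Delta)=S_G^{-1}Q(\Delta r_G-\varphi_G\Delta^\top\gamma_G)$. The preceding bounds yield
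$$|\gamma_{G'}-\gamma_G|+\|r_{G'}-r_G\|\le C\iota\eta,\qquad|\gamma_{G'}-\gamma_G-\Lambda_G(\Delta)|\le C\iota^2\eta.\tag{6.4}$$
Now $r_{G'}-r_G=-\gamma_G^\top\Delta-(\gamma_{G'}-\gamma_G)^\top\varphi_{G'}$. Using (6.1), (6.4) and $m^{3/2}\le n$, we obtain the pointwise bound
$$|r_{G'}-r_G|\le|\gamma_G^\top\Delta|+|\varphi_G^\top\Lambda_G(\Delta)|+C\iota\eta.\tag{6.5}$$

*Step 3: leaving out observations.* For a real function $G$ on $[0,1]$, let $[G](x)$ be the point of $[x-\tau,x+\tau]$ nearest to $G(x)$. Let $\hat F_j$ and $\hat F_{ij}$ be $\hat F$ with the contributions of $Z_j$, or of $Z_i$ and $Z_j$, deleted, keeping the divisor $2n$. Put
$$\hat G=[\hat F],\qquad G_j=[\hat F_j],\qquad G_{ij}=[\hat F_{ij}].$$
These functions belong to $\mathcal G$. Both $\|\hat G-G_j\|_\infty$ and $\|G_j-G_{ij}\|_\infty$ are at most $1/n$, and $P(\hat G=\hat F)\to1$. The decomposition in the lemma therefore holds with
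$$\tilde\gamma=\gamma_{\hat G},\qquad r_j=r_{G_j}(Z_j),\qquad e_j=r_{\hat G}(Z_j)-r_j.$$

Let $f_G$ be any of $r_G$, $\varphi_G$ and $(\theta+\psi_\#+r_G)\varphi_G$. Each has mean zero for every $G\in\mathcal G$. For $i\ne j$,
$$E\big[f_{G_i}(Z_i)^\top f_{G_j}(Z_j)\big]=E\big[(f_{G_i}-f_{G_{ij}})(Z_i)^\top(f_{G_j}-f_{G_{ij}})(Z_j)\big],$$
because each of the three additional products on the right has mean zero after integrating over $Z_i$ or $Z_j$. Consequently,
$$E\Big|\sum_jf_{G_j}(Z_j)\Big|^2\le n\sup_{G}\|f_G\|^2+n^2\sup_{\|G-G'\|_\infty\le1/n}\|f_G-f_{G'}\|^2,$$
with both suprema taken within $\mathcal G$.

For $f_G=r_G$, the right side is at most $C(n+m^2)\eta^2=o(n)$. For the other two choices, (6.1), (6.3) and (6.4) bound it by $C(nm+m^3)\le Cnm$. By (6.1), replacing the factor $\varphi_{G_j}(Z_j)$ by $\varphi_{\hat G}(Z_j)$ changes these two sums by $O_p(m^{3/2})=O_p((nm)^{1/2})$. This proves every assertion except the one about the $e_j$.

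*Step 4: the effect of an observation on its own residual.* Fix $j$, condition on the other observations, and apply (6.5) with $G=G_j$ and $G'=\hat G$. By (6.2), with $b=\gamma_G^\top u$,
$$|\gamma_G^\top\Delta(Z_j)|\le n^{-1}\big(b^\dagger(X_j)+b^\dagger(Y_j)\big).$$
By (6.3), this has conditional $L_2$ norm at most $C\iota\eta$.

For the second term in (6.5), observe that
$$\Delta=B(\mathbf 1_{I_1}d_1+\mathbf 1_{I_2}d_2),\qquad d_i=u\circ[\hat F_j+i/(2n)]-u\circ G,$$
where $I_1=[X_j\wedge Y_j,\,X_j\vee Y_j)$ and $I_2=[X_j\vee Y_j,\,1]$. Only the intervals depend on $Z_j$. So we fix $d\in\{d_1,d_2\}$ and bound $\varphi_G^\top L(I)$ uniformly over intervals $I$, where $L(I)=\Lambda_G(B(\mathbf 1_Id))$.

The set function $L$ is additive. By (6.2), $\int_0^1(v^\top d)^2\le C\iota^2$ for unit vectors $v$. The Cauchy–Schwarz inequality therefore gives $|L(I)|^2\le\mu(I)$, where
$$\mu(I)=C\iota^2\int r_G^2(x,y)\big(\mathbf 1_I(x)+\mathbf 1_I(y)\big)\,dQ(x,y)+C\int_I(\gamma_G^\top d(x))^2\,dx.$$
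The measure $\mu$ has no atoms. By (6.2) and (6.3), its total mass $\bar\mu$ is at most $C\iota^2\eta^2$.

Let $J=\lceil\log_2m\rceil$. Take nested partitions $\mathcal I_0,\dots,\mathcal I_J$ of $[0,1]$, where $\mathcal I_l$ consists of $2^l$ intervals of equal $\mu$-mass. Every initial interval is a disjoint union of at most one member of each partition and a remaining interval of mass at most $2^{-J}\bar\mu$. Every interval is a difference of two initial intervals. Hence
$$\sup_I|\varphi_G^\top L(I)|\le2\sum_{l=0}^J\Big(\sum_{I\in\mathcal I_l}(\varphi_G^\top L(I))^2\Big)^{1/2}+2(8m2^{-J}\bar\mu)^{1/2}.$$
Since $Q(\varphi_G^\top L(I))^2\le5\mu(I)$, the right side has $L_2(Q)$ norm at most $C\bar\mu^{1/2}\log m$.

Inserting these bounds in (6.5) gives $Ee_j^2\le C(\iota\eta\log m)^2$. Therefore
$$E\sum_je_j^2\le\frac{C(\eta m\log m)^2}{n}\to0.\qquad\square$$
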